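# Calibrated Target Noise Lets Small Ensembles Explore Generalised Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling explores by fitting a few models to permanently perturbed targets. Its sharp guarantees are confined to linear rewards. For generalised linear bandits, the existing analysis needs a warm-up phase and an ensemble that grows with the number of actions, and its leading term depends on a curvature constant $\kappa$ that can be exponentially large. We remove all three requirements. Each target receives Rademacher noise once, with variance proportional to the curvature of the loss at the current prediction. Each perturbed model is then centred at the clean model and rescaled. With $\tilde O(d)$ models and adversarial action sets, the regret is $\tilde O(d^{3/2}\sqrt{\mathcal V_T}+\kappa d^3)$, up to polynomial factors in the parameter norm, where $\mathcal V_T$ is the total reward variance of the optimal actions. The same bound holds for Thompson sampling without a warm-up. We also prove that the usual uncentred ensemble has linear regret on some logistic instances, at every fixed noise level and even with perfect calibration.

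## 1 Introduction

A convenient way to explore is to train several copies of a model on noisy targets and follow a random copy. This method, ensemble sampling (Lu and Van Roy, 2017), needs only a training routine and a greedy action rule. For linear bandits, $O(d\log T)$ models are now known to give regret $\tilde O(d^{3/2}\sqrt T)$ (Janz et al., 2026).

Non-linear rewards are harder, already in the logistic model. The information in an observation depends on the curvature of the loss at the unknown parameter, and this curvature varies over a range $\kappa$ that is exponential in the parameter norm. Optimistic algorithms nevertheless confine $\kappa$ to a lower-order term, and their leading term scales with the reward variance of the best action (Abeille et al., 2021). An ensemble faces an extra obstacle. It must fix the noise on an observation when the observation arrives, and a wrong choice stays in the data for ever.

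Can a small ensemble with persistent target noise achieve such a variance-sensitive bound?

Our starting point is the work of Jamshidi et al. (2026) on curvature estimation. They add Rademacher noise to the targets, with variance proportional to the local output curvature. The noisy gradient minus the clean gradient then has the Gauss–Newton matrix as its rescaled covariance. Their identity concerns one parameter and one batch. We need a version in which every sample is calibrated at a different estimate, and the samples themselves depend on the earlier noise.

**Contributions.** First, we show that online calibration recovers the regularised curvature at the *true* parameter within an absolute constant, in every round (Theorem 3.1). Second, we answer the question positively with a centred ensemble (Theorem 3.3). Third, we obtain warm-up-free bounds for Thompson sampling and for an optimistic use of the ensemble (Proposition 3.4). Finally, we show that the uncentred ensemble fails (Theorem 3.5).

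## 2 Related work

**Ensembles and perturbed targets.** Janz et al. (2024b) proved that $\tilde O(d)$ models suffice in linear bandits, using a random sign that we also use. Janz et al. (2026) reached the $d^{3/2}$ rate by controlling, in every direction, the fraction of members with a large perturbation. We follow that plan, with a cosine martingale in place of their Brownian argument. Hwang and Oh (2026) reduce the ensemble size further in the linear case.

The closest result is the generalised linear ensemble of Sun et al. (2025). It uses a warm-up and an ensemble size linear in the number of actions, and its leading term depends on the worst-case curvature. Perturbed-history methods (Kveton et al., 2020) redraw all the noise in every round. Among them, Janz et al. (2024a) already scale the noise by the estimated curvature, after a warm-up. Ensembles have also served as bonuses (Ash et al., 2022), and small-perturbation refits as variance estimates (Kallus and McInerney, 2022).

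**Variance-sensitive regret.** Faury et al. (2020) removed $\kappa$ from the leading term using self-concordance (Bach, 2010). Abeille et al. (2021) proved that $d\sqrt{\mathcal V_T}$ is the optimal leading order for logistic bandits. Lee et al. (2024) attain it without polynomial dependence on the parameter norm. These algorithms are optimistic. The variance-sensitive randomised methods of Faury et al. (2022), Janz et al. (2024a) and Perneczky et al. (2026) use a warm-up, and the last of these papers leaves its removal open.

Our proofs also use the optimism argument of Agrawal and Goyal (2013) and Abeille and Lazaric (2017), the likelihood-ratio technique of Zhang (2006), and a variance comparison in the spirit of Wang et al. (2024).

## 3 Theory and definitions

### 3.1 Definitions

Rewards come from a non-degenerate natural exponential family on $[0,1]$. The law $P_a$ has density $e^{ay-A(a)}$ with respect to a base measure, mean $\mu(a)=A'(a)$ and variance $v(a)=A''(a)$. The logistic model has $A(a)=\log(1+e^a)$.

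The unknown parameter $\theta_\star\in\mathbb R^d$ satisfies $\|\theta_\star\|\le S$, where $S\ge1$ is known. In round $t$, the learner receives a non-empty compact subset $\mathcal X_t$ of the unit ball. This set may depend on the whole past, including the learner's earlier random draws. The learner chooses $x_t\in\mathcal X_t$ and observes $y_t\sim P_{a_t}$, where $a_t=\langle x_t,\theta_\star\rangle$. With $a_t^\circ=\max_{x\in\mathcal X_t}\langle x,\theta_\star\rangle$, define

$$
R_T=\sum_{t\le T}\big(\mu(a^\circ_t)-\mu(a_t)\big),\qquad
\mathcal V_T=\sum_{t\le T}v(a_t^\circ),\qquad
\kappa=\max_{|a|\le S}\frac1{v(a)}.
$$

Fix $\delta\in(0,1)$ and set

$$
\iota=\log(8dT/\delta),\qquad \lambda=40\,d\,\iota,\qquad \nu=\lambda S^2 .
$$

The *clean model* $\hat\theta_t$ minimises

$$
F_t(\theta)=\frac\lambda2\|\theta\|^2+\sum_{s<t}\ell_s(\theta),\qquad
\ell_s(\theta)=A(\langle x_s,\theta\rangle)-y_s\langle x_s,\theta\rangle .
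$$

The Gauss–Newton matrix of the data is $G_t(\theta)=\sum_{s<t}v(\langle x_s,\theta\rangle)x_sx_s^\top$. We write

$$
H_t=\lambda I+G_t(\theta_\star),\qquad
\hat H_t=\lambda I+G_t(\hat\theta_t),\qquad
V_t=\nu I+G_t(\theta_\star),
$$

and $\|x\|_M^2=x^\top Mx$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 3.2 Online calibration of target noise

Let $\epsilon_0^j\in\{\pm1\}^d$ and $\epsilon_s^j\in\{\pm1\}$ be independent and uniform, for $j\in[m]$. Given a noise level $\beta>0$, member $j$ permanently stores the target

$$
\boxed{\ \tilde y_s^j=y_s+\sqrt{\beta w_s}\,\epsilon_s^j,\qquad w_s=v(\langle x_s,\hat\theta_s\rangle).\ }\tag{1}
$$

Its parameter $\theta_t^j$ minimises the same loss on these targets, with the ridge penalty centred at $\sqrt{\beta\nu}\,\epsilon_0^j/\lambda$. Equivalently,

$$
\nabla F_t(\theta_t^j)=\sqrt\beta\,Z_t^j,\qquad
Z_t^j=\sqrt\nu\,\epsilon_0^j+\sum_{s<t}\sqrt{w_s}\,\epsilon_s^jx_s .\tag{2}
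$$

The predictable covariance of $Z_t^j$, and the width it induces, are

$$
W_t=\nu I+\sum_{s<t}w_sx_sx_s^\top,\qquad
\sigma_t(x)=\|\hat H_t^{-1}x\|_{W_t}.
$$

**Why do early mistakes not matter?** A single weight $w_s$ can be wrong by a very large factor. However, two variances in the family differ by more than a constant factor only if the corresponding prediction has a comparable statistical error. The total error is $O(\nu)$, and the term $\nu I$ absorbs it.

**Theorem 3.1 (Curvature recovery).** *For any rule for choosing actions, with probability at least $1-3\delta/8$, for all $t\le T$ and $x\in\mathbb R^d$,*

$$
\tfrac1{17}V_t\preceq W_t\preceq17V_t,\qquad
V_t\preceq19S^2\hat H_t,\qquad
|\langle x,\hat\theta_t-\theta_\star\rangle|\le46\sqrt\nu\,\sigma_t(x).
$$

The theorem involves neither $\kappa$ nor any diversity of the actions. All proofs are in Appendix B.

### 3.3 The centred ensemble

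We subtract the clean model and rescale:

$$
\boxed{\ Y_t^j=(\theta_t^j-\hat\theta_t)/\sqrt\beta,\qquad
\theta_t=\hat\theta_t+\gamma s_tY_t^{j_t}.\ }\tag{3}
$$

Here $j_t\in[m]$ and $s_t\in\{\pm1\}$ are fresh uniform draws, and the learner acts greedily for $\theta_t$. For a sufficiently small absolute constant $c_0$, we take

$$
m=\lceil125\lambda\rceil,\qquad 0<\beta\le c_0/\nu,\qquad\gamma=460\sqrt\nu .\tag{4}
$$

**Proposition 3.2.** *Under (4), for any rule for choosing actions, the following holds with probability at least $1-5\delta/8$, together with the conclusions of Theorem 3.1. For all $t\le T$ and $x\in\mathbb R^d$,*

$$
\#\Big\{j:|\langle x,Y_t^j\rangle|\ge\frac{\sigma_t(x)}{10}\Big\}\ge\frac m{20},\qquad
\frac1m\sum_j\langle x,Y_t^j\rangle^2\le49\,\sigma_t(x)^2 .
$$

Thus a constant fraction of the members covers the estimation error in every direction. This gives our main result.

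**Theorem 3.3 (Regret).** *Under (4), with probability at least $1-\delta$, the centred ensemble satisfies*

$$
R_T\le C\Big(S^2(d\iota)^{3/2}\sqrt{\mathcal V_T}+S^6(d\iota)^3\kappa\Big).
$$

The same analysis covers two other action rules.

**Proposition 3.4.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Thompson sampling, which acts greedily for $\hat\theta_t+6\sqrt{S\nu}\,\hat H_t^{-1/2}g_t$ with fresh $g_t\sim\mathcal N(0,I)$, satisfies*

$$R_T\le C\big(S^{3/2}(d\iota)^{3/2}\sqrt{\mathcal V_T}+S^5(d\iota)^3\kappa\big).$$

*(b) Under (4), the rule that maximises $\langle x,\hat\theta_t\rangle+5\gamma\big(\frac1m\sum_j\langle x,Y_t^j\rangle^2\big)^{1/2}$ satisfies*

$$R_T\le C\big(S^2d\iota\sqrt{\mathcal V_T}+S^6(d\iota)^2\kappa\big).$$

Part (a) removes the warm-up for bounded rewards, at a polynomial cost in $S$. Part (b) has the optimal dependence on $d$ and $\mathcal V_T$, up to logarithms, but its maximisation is no longer linear.

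### 3.4 Uncentred ensembles fail

The usual algorithm follows a member $\theta_t^j$ directly. Its noise must then be large enough to cover the estimation error, and a non-linear fit turns large zero-mean noise into bias. As in the incidental-parameter problem (Neyman and Scott, 1948), many noisy coordinates can push one shared coordinate in the same direction for every member.

To state this generally, fix $K\ge1$. An *uncentred ensemble* defines its members by (2), with any $\lambda\ge1$, any $\beta>0$ and any $\nu\in[\lambda/K,K\lambda]$. Its weights $w_s\in[1/K,K]$ may be any functions of $\theta_\star$, $x_s$ and the earlier actions and rewards. In each round it acts greedily for one of its members. This includes constant weights and the ideal weights $v(a_s)$.

**Theorem 3.5 (Linear regret).** *There are $c,C>0$, depending only on $K$, with the following property. For every $d\ge C$ and every uncentred ensemble of $m$ members, there are a logistic model with $\|\theta_\star\|\le3$ and a deterministic sequence of action sets such that, with probability at least $1-Cme^{-cd}$,*

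$$
R_T\ge c\big(T-Cd(\lambda+\beta)\big)\quad\text{for all }T.
$$

**Remark (fresh noise).** Redrawing all signs in every round amounts to using a new member in every round. Taking $m=T$ shows that such perturbed-history exploration also fails, up to horizons exponential in $d$.

### 3.5 Algorithm description

> **Algorithm 1: Centred calibrated ensemble sampling**
>
> Draw $\epsilon_0^1,\dots,\epsilon_0^m$. For $t=1,\dots,T$:
> 1. Receive $\mathcal X_t$, and draw $j_t$ and $s_t$.
> 2. Fit $\hat\theta_t$ to the clean targets and $\theta_t^{j_t}$ to the targets of member $j_t$.
> 3. Form $\theta_t$ by (3), play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$, and observe $y_t$.
> 4. Draw $\epsilon_t^1,\dots,\epsilon_t^m$ and store the targets (1).

A round uses two strongly convex fits and one linear optimisation. The algorithm forms no curvature matrix and does not use $\kappa$.

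## 4 Conclusion and future work

Target noise can be calibrated once, at a possibly poor estimate, and still recover the true curvature well enough for variance-sensitive exploration. Centring keeps that noise from biasing the fitted models. Multinomial rewards and models with non-linear logits are natural next cases.

**Limitations.** We assume bounded rewards and exact minimisers. The constants are large, and we report no experiments. The leading terms contain powers of $S$ that the best optimistic algorithms avoid. Theorem 3.5 uses changing action sets, so it does not rule out uncentred ensembles on a fixed action set after a warm-up.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Abeille, Faury, Calzauènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS.
- Abeille, Lazaric (2017). Linear Thompson sampling revisited. AISTATS.
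- Agrawal, Goyal (2013). Thompson sampling for contextual bandits with linear payoffs. ICML.
- Ash, Zhang, Goel, Krishnamurthy, Kakade (2022). Anti-concentrated confidence bonuses for scalable exploration. ICLR.
- Bach (2010). Self-concordant analysis for logistic regression. Electron. J. Stat.
- Faury, Abeille, Calzauènes, Fercoq (2020). Improved optimistic algorithms for logistic bandits. ICML.
- Faury, Abeille, Jun, Calzauènes (2022). Jointly efficient and optimal algorithms for logistic bandits. AISTATS.
- Hwang, Oh (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- Jamshidi, Haitsiukevich, Gionis, Puolamäki (2026). Calibrated target noise recovers curvature from the gradients. NeurIPS.
- Janz, Akhavan, Szepesvári (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Janz, Liu, Ayoub, Szepesvári (2024a). Exploration via linearly perturbed loss minimisation. AISTATS.
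- Janz, Litvak, Szepesvári (2024b). Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS.
- Kallus, McInerney (2022). The implicit delta method. NeurIPS.
- Kveton et al. (2020). Randomized exploration in generalized linear bandits. AISTATS.
- Lee, Yun, Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS.
- Lu, Van Roy (2017). Ensemble sampling. NeurIPS.
- Neyman, Scott (1948). Consistent estimates based on partially consistent observations. Econometrica.
- Perneczky, Abeille, Janz (2026). Variance-sensitive Thompson sampling for generalised linear bandits, revisited. Preprint.
- Sun, Wang, Xu (2025). Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. Preprint.
- Wang, Oertell, Agarwal, Kallus, Sun (2024). More benefits of being distributional: second-order bounds for reinforcement learning. ICML.
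- Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist.

## Appendix A. Generalised linear models and concentration

Since rewards lie in $[0,1]$ and $v'$ is the third central moment, $0<v\le1/4$ and $|v'|\le v$. In particular, $v(a)\le e^{|a-b|}v(b)$. Define

$$
J(a,b)=(a-b)(\mu(a)-\mu(b)),\qquad
B(a,b)=\tfrac12A(a)+\tfrac12A(b)-A\big(\tfrac{a+b}2\big).
$$

**Lemma A.1.** *For all real $a,b$:*

1. $v(a)(a-b)^2\le(1+|a-b|)J(a,b)$;
2. $|\mu(b)-\mu(a)-v(a)(b-a)|\le J(a,b)$;
3. $B(a,b)\le J(a,b)/4$ *and* $v(a)\le8v(b)+8B(a,b)$;
4. $(\mu(a)-\mu(b))^2\le2B(a,b)$.

*Proof.* Put $r=|a-b|$. We have $J\ge r\,v(a)(1-e^{-r})\ge v(a)r^2/(1+r)$, which is part 1. The remainder in part 2 is $\int_a^bv'(z)(b-z)\,dz$, and $|v'|\le v$.

For part 3, Taylor's formula gives $B=\frac12\int v(z)\min\{|z-a|,|z-b|\}\,dz$ over the interval between $a$ and $b$. Hence $B\le J/4$. If $r\le2$, then $v(a)\le e^2v(b)\le8v(b)$. Otherwise $B\ge\frac12v(a)\int_0^1ze^{-z}dz\ge v(a)/8$.

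For part 4, the Hellinger affinity of $P_a$ and $P_b$ is $e^{-B}$. So $(\mu(a)-\mu(b))^2\le\mathrm{TV}(P_a,P_b)^2\le1-e^{-2B}\le2B$. ∎

Define

$$
Q_t(\theta,\theta')=\langle\nabla F_t(\theta)-\nabla F_t(\theta'),\theta-\theta'\rangle
=\lambda\|\theta-\theta'\|^2+\sum_{s<t}J(\langle x_s,\theta\rangle,\langle x_s,\theta'\rangle).
$$

Summing parts 1 and 2 over the data gives

$$
\|\theta'-\theta\|^2_{\nabla^2F_t(\theta)}\le(1+\|\theta'-\theta\|)\,Q_t(\theta,\theta'),\tag{5}
$$

$$
\|\nabla F_t(\theta')-\nabla F_t(\theta)-\nabla^2F_t(\theta)(\theta'-\theta)\|\le Q_t(\theta,\theta').\tag{6}
$$

We use four standard facts. In the first two, the vectors $z_s$ are predictable, the $\eta_s$ are martingale differences, and the bound holds for all $t$ simultaneously with probability at least $1-\delta'$.

**(T1)** (Faury et al., 2020, Theorem 1.) Suppose $\|z_s\|\le1$, $|\eta_s|\le1$, and $\eta_s$ has conditional variance $v_s$. With $M_t=\lambda I+\sum_{s<t}v_sz_sz_s^\top$,

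$$
\Big\|\sum_{s<t}\eta_sz_s\Big\|_{M_t^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{2^d\det(M_t/\lambda)^{1/2}}{\delta'} .
$$

**(T2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Suppose $\eta_s$ is conditionally 1-sub-Gaussian. With $M_t=\nu I+\sum_{s<t}z_sz_s^\top$,

$$
\Big\|\sum_{s<t}\eta_sz_s\Big\|^2_{M_t^{-1}}\le\log\det(M_t/\nu)+2\log(1/\delta').
$$

**(T3)** (Ibid., Lemma 11.) If $\|z_s\|\le1$ and $M_t=\lambda I+\sum_{s<t}z_sz_s^\top$, then $\sum_{t\le T}\|z_t\|^2_{M_t^{-1}}\le2d\log(1+T)\le\lambda/20$.

**(T4)** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the inequalities $\sum X_t\le2\sum\bar X_t+\iota$ and $\sum\bar X_t\le2\sum X_t+2\iota$ fails with probability at most $e^{-\iota}\le\delta/8$. This follows from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

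Put $\Delta_t=\hat\theta_t-\theta_\star$, $N_t=\sum_{s<t}(y_s-\mu(a_s))x_s$ and $h_t=\|x_t\|^2_{\hat H_t^{-1}}$. By (T1), the event

$$
\mathcal E=\{\|N_t\|_{H_t^{-1}}\le\sqrt\lambda\ \text{ for all }t\le T\}
$$

has probability at least $1-\delta/8$. We work on $\mathcal E$.

**The clean model.** We have $\nabla F_t(\hat\theta_t)=0$ and $\nabla F_t(\theta_\star)=\lambda\theta_\star-N_t$. Write $Q_t(\hat\theta_t,\theta_\star)=\lambda z^2$ with $z\ge0$, so that $\|\Delta_t\|\le z$. By (5),

$$
\lambda z^2=\langle N_t-\lambda\theta_\star,\Delta_t\rangle\le\lambda z\sqrt{1+z}+\lambda Sz .
$$

Thus $z\le\sqrt{1+z}+S$, which forces $z\le3S$. Applying (5) at both endpoints,

$$
Q_t(\hat\theta_t,\theta_\star)\le9\nu,\qquad
\max\{\|\Delta_t\|^2_{H_t},\|\Delta_t\|^2_{\hat H_t}\}\le36S\nu .\tag{7}
$$

Lemma A.1(3) and $x_sx_s^\top\preceq I$ now give $G_t(\theta_\star)\preceq8G_t(\hat\theta_t)+18\nu I$. Therefore

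$$
H_t\preceq V_t\preceq19S^2\hat H_t .
$$

Combining this with (T3) for the vectors $\sqrt{v(a_t)}\,x_t$,

$$
\sum_tv(a_t)h_t\le\nu,\qquad
\sum_th_t\le\kappa\nu,\qquad
\sum_t\|x_t\|^2_{H_t^{-1}}\le\kappa\lambda/20 .\tag{8}
$$

**The online predictions.** Let $\hat a_t=\langle x_t,\hat\theta_t\rangle$, $\rho_t=\mu(\hat a_t)-y_t$ and $B_t=B(a_t,\hat a_t)$. The gradient of $F_{t+1}$ at $\hat\theta_t$ is $\rho_tx_t$. By strong convexity, $u=\hat\theta_{t+1}-\hat\theta_t$ has norm at most $1/\lambda$. On the segment between the two estimates, $\nabla^2F_t\succeq e^{-1/\lambda}\hat H_t\succeq\hat H_t/2$. By convexity of $\ell_t$,

$$
F_{t+1}(\hat\theta_{t+1})-F_t(\hat\theta_t)
\ge\tfrac14\|u\|_{\hat H_t}^2+\ell_t(\hat\theta_t)+\rho_t\langle x_t,u\rangle
\ge\ell_t(\hat\theta_t)-\rho_t^2h_t .
$$

Summing over $t$ and using $F_{T+1}(\hat\theta_{T+1})\le F_{T+1}(\theta_\star)$,

$$
\sum_t\big(\ell_t(\hat\theta_t)-\ell_t(\theta_\star)\big)\le\frac\nu2+\sum_t\rho_t^2h_t .\tag{9}
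$$

Given the past and $x_t$, the variable $\exp(-\frac12[\ell_t(\hat\theta_t)-\ell_t(\theta_\star)])$ has mean $e^{-B_t}$. By Markov's inequality, except with probability $\delta/8$, the sum $\sum_tB_t$ is at most $\iota$ plus half the left side of (9).

By Lemma A.1(4), the conditional mean of $\rho_t^2$ is at most $v(a_t)+2B_t$. Apply (T4) to $\rho_t^2h_t$, and use (8) and $h_t\le1/\lambda$. Except with a further probability $\delta/8$,

$$
\sum_tB_t\le\frac\nu4+\sum_t\big(v(a_t)+2B_t\big)h_t+\frac{3\iota}2
\le\frac{5\nu}4+\frac2\lambda\sum_tB_t+\frac{3\iota}2 .
$$

As $\lambda\ge80$ and $\iota\le\nu/40$, we get $\sum_tB_t\le2\nu$. Lemma A.1(3) then gives

$$
\sum_{s<t}w_sx_sx_s^\top\preceq8G_t(\theta_\star)+16\nu I,\qquad
G_t(\theta_\star)\preceq8\sum_{s<t}w_sx_sx_s^\top+16\nu I .
$$

Hence $W_t\preceq17V_t$ and $V_t\preceq17W_t$.

**The confidence width.** By (6) and (7), $\hat H_t\Delta_t$ is within Euclidean distance $9\nu$ of $N_t-\lambda\theta_\star$. Since $V_t\succeq H_t$ and $V_t\succeq\nu I$,

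$$
\|\hat H_t\Delta_t\|_{V_t^{-1}}\le\sqrt\lambda+\lambda S/\sqrt\nu+9\sqrt\nu\le11\sqrt\nu .
$$

So $\|\hat H_t\Delta_t\|_{W_t^{-1}}\le46\sqrt\nu$. Cauchy–Schwarz applied to $\langle x,\Delta_t\rangle=\langle\hat H_t^{-1}x,\hat H_t\Delta_t\rangle$ finishes the proof. ∎

### B.2 Proof of Proposition 3.2

Treat the initial perturbation as $d$ preliminary steps with vectors $\sqrt\nu e_1,\dots,\sqrt\nu e_d$. After re-indexing, $Z_t^j$ and $W_t$ are partial sums of $\epsilon_s^jz_s$ and $z_sz_s^\top$. The vectors $z_s$ are predictable and common to all members.

**Lower bound in one direction.** Fix a unit vector $u$ and $\omega>0$. Set $\alpha_s=\omega\langle u,z_s\rangle$ as long as $\omega^2\sum_{r\le s}\langle u,z_r\rangle^2\le1$, and $\alpha_s=0$ afterwards. Define

$$
M_s^j=\sum_{r\le s}\alpha_r\epsilon_r^j,\qquad
\phi_s=\frac1m\sum_j\cos M_s^j,\qquad
\Pi_s=\prod_{r\le s}\cos\alpha_r .
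$$

Since $\sum_r\alpha_r^2\le1$, we have $\frac12\le\Pi_s\le\exp(-\frac12\sum_{r\le s}\alpha_r^2)$. The addition formula gives

$$
\frac{\phi_s}{\Pi_s}-\frac{\phi_{s-1}}{\Pi_{s-1}}=-\frac{\sin\alpha_s}{m\Pi_s}\sum_j\epsilon_s^j\sin M_{s-1}^j .
$$

These martingale differences are conditionally sub-Gaussian with variance proxies $4\alpha_s^2/m$, which sum to at most $4/m$. By the maximal Chernoff bound, $\phi_s\le1.09\,\Pi_s$ for all $s$, except with probability $e^{-m/1000}$.

Suppose this holds and $\frac12\le\omega^2\|u\|^2_{W_t}\le1$. Then the average of $\cos(\omega\langle u,Z_t^j\rangle)$ is at most $1.09e^{-1/4}<0.85$. Let $f$ be the fraction of members with $\omega|\langle u,Z_t^j\rangle|\ge0.3$. The same average is at least $0.955(1-f)-f$, so $f\ge1/20$. These members satisfy $|\langle u,Z_t^j\rangle|\ge0.3\|u\|_{W_t}$.

**All directions.** For unit $u$, we have $\nu\le\|u\|_{W_t}^2\le\nu+T$. So one of at most $T+1$ values $\omega^2=2^{-k}/\nu$ is always suitable. Take a $1/(30dT)$-net of the sphere, of size at most $(90dT)^d$. The union bound costs $(T+1)(90dT)^de^{-m/1000}\le\delta/8$, because $m\ge5000d\iota$.

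Since $\|Z_t^j\|\le\sqrt{\nu d}+T$, passing from a net point to a nearby $u$ loses at most

$$
\frac{\sqrt{\nu d}+T+0.3\sqrt{\nu+T}}{30dT}\le0.1\sqrt\nu\le0.1\|u\|_{W_t}.
$$

Thus, for every $u$ and $t\le T$,

$$
\#\{j:|\langle u,Z_t^j\rangle|\ge0.2\|u\|_{W_t}\}\ge m/20 .\tag{10}
$$

**Upper bound.** Let $Z_t$ be the matrix with columns $Z_t^j$. For a unit $q\in\mathbb R^m$, the variable $\sum_jq_j\epsilon_s^j$ is 1-sub-Gaussian. Apply (T2) over a $\frac12$-net of size at most $5^m$, and use $\nu I+W_t\preceq2W_t$. Except with probability $\delta/8$, all net points and times satisfy

$$
\|Z_tq\|^2_{W_t^{-1}}\le2\big(d\log(2+T)+2\log(8\cdot5^m/\delta)\big)\le8m .
$$

Hence

$$
\|W_t^{-1/2}Z_t\|_{\rm op}\le6\sqrt m .\tag{11}
$$

**From noise to fitted models.** Theorem 3.1 gives $W_t\preceq323S^2\hat H_t$. With (11), this implies $\|Z_t^j\|^2_{\hat H_t^{-1}}\le C_1\nu$ for an absolute constant $C_1\ge1$. Set $c_0=(20C_1)^{-2}$.

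Let $U=\theta_t^j-\hat\theta_t$ and $Q=Q_t(\hat\theta_t,\theta_t^j)=\sqrt\beta\langle Z_t^j,U\rangle$. Cauchy–Schwarz and (5) give

$$
\lambda\|U\|^2\le Q\le C_1\beta\nu(1+\|U\|).
$$

It follows that $\|U\|\le1$ and $Q\le2C_1\beta\nu$. By (6),

$$
\|\hat H_tY_t^j-Z_t^j\|_{W_t^{-1}}\le Q/\sqrt{\beta\nu}\le0.1 .
$$

For $u=\hat H_t^{-1}x$ we have $\|u\|_{W_t}=\sigma_t(x)$, and therefore $|\langle x,Y_t^j\rangle-\langle u,Z_t^j\rangle|\le0.1\sigma_t(x)$. The two claims follow from (10) and (11). ∎

### B.3 Proofs of Theorem 3.3 and Proposition 3.4

Let $D_t=a_t^\circ-a_t$. Let $\mathbb E_t$ condition on the past and on $\mathcal X_t$, before the action is drawn. Consider the condition

$$
\mathbb E_tD_t\le\Gamma\,\mathbb E_t\sqrt{h_t},\qquad
\mathbb E_tD_t^2\le\Gamma^2\,\mathbb E_th_t .\tag{12}
$$

**Lemma B.1.** *Suppose $x_t$ is greedy for a random $\theta_t$. Suppose that, given the past and $\mathcal X_t$, we always have $\|\theta_t-\theta_\star\|_{\hat H_t}\le\Gamma_0$, and that $\langle x_t,\theta_t\rangle\ge a_t^\circ$ with probability at least $p$. Then (12) holds with $\Gamma=3\Gamma_0/p$.*

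*Proof.* Let $b(x)=\Gamma_0\|x\|_{\hat H_t^{-1}}$. For any possible outcome $(x',\theta')$ with $\langle x',\theta'\rangle\ge a_t^\circ$,

$$
a_t^\circ\le\langle x',\theta_t\rangle+2b(x')\le\langle x_t,\theta_t\rangle+2b(x')\le a_t+b(x_t)+2b(x').
$$

Let $b_0$ be the infimum of $b(x')$ over these outcomes. Then $D_t\le b(x_t)+2b_0$, and $p\,b_0^k\le\mathbb E_tb(x_t)^k$ for $k=1,2$. The triangle inequality in $L^1$ and $L^2$ gives (12). ∎

**Lemma B.2.** *Fix $\Gamma\ge S\sqrt\lambda$. Outside an event of probability $3\delta/8$, if $\mathcal E$ holds and (12) holds for all $t\le T$, then*

$$R_T\le C\big(\Gamma\sqrt{\lambda\mathcal V_T}+\Gamma^2\nu\kappa\big).$$

*Proof.* Write $v_t=v(a_t)$, $v_t^\circ=v(a_t^\circ)$ and $f_t=\sqrt{v_t^\circ v_th_t}$. Since $|v'|\le1/4$, the regret $r_t$ in round $t$ satisfies $r_t\le v_t^\circ D_t+D_t^2/8$. For the same reason,

$$
v_t^\circ\le\min\{v_t^\circ,v_t\}+D_t/4\le\sqrt{v_t^\circ v_t}+D_t/4 .
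$$

The value $v_t^\circ$ is fixed under $\mathbb E_t$. So (12) and Cauchy–Schwarz give

$$
\mathbb E_tr_t\le\Gamma\,\mathbb E_tf_t+\frac\Gamma4\mathbb E_t\big[D_t\sqrt{h_t}\big]+\frac{\Gamma^2}8\mathbb E_th_t
\le\Gamma\,\mathbb E_tf_t+\Gamma^2\,\mathbb E_th_t .
$$

Apply (T4) to $r_t$, $f_t$ and $h_t$, and then use (8). This yields

$$
R_T\le C\Big(\Gamma\sum_tf_t+\Gamma^2\nu\kappa\Big).
$$

Call round $s$ *settled* if $36S\nu\|x_s\|^2_{H_s^{-1}}\le1$. For settled $s$ and $t>s$, (7) and $H_t\succeq H_s$ give $|\langle x_s,\Delta_t\rangle|\le1$. Hence

$$
\hat H_t\succeq e^{-1}\Big(\lambda I+\sum_{\text{settled }s<t}v_sx_sx_s^\top\Big).
$$

By (T3), $\sum_{\text{settled }t}v_th_t\le\lambda$. By Cauchy–Schwarz, the settled rounds contribute at most $\sqrt{\lambda\mathcal V_T}$ to $\sum_tf_t$.

By (8), at most $2S\nu\kappa\lambda$ rounds are unsettled. Each has $f_t\le\lambda^{-1/2}$, so together they contribute at most $2S\sqrt\lambda\,\nu\kappa\le2\Gamma\nu\kappa$. ∎

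**The centred ensemble.** Work on the event constructed for Proposition 3.2, which is contained in $\mathcal E$. Let $x^\circ$ be an optimal action in round $t$. With conditional probability at least $1/40$,

$$
\gamma s_t\langle x^\circ,Y_t^{j_t}\rangle\ge46\sqrt\nu\,\sigma_t(x^\circ)\ge|\langle x^\circ,\Delta_t\rangle| .
$$

In that case $\langle x_t,\theta_t\rangle\ge\langle x^\circ,\theta_t\rangle\ge a_t^\circ$.

Moreover, $\sigma_t(x)\le18S\|x\|_{\hat H_t^{-1}}$. So for every draw and every $x$,

$$
|\langle x,\theta_t-\theta_\star\rangle|\le(46\sqrt\nu+7\gamma\sqrt m)\,\sigma_t(x)\le CS^2\lambda\|x\|_{\hat H_t^{-1}} .
$$

Lemmas B.1 and B.2 apply with $\Gamma=CS^2\lambda$. The total failure probability is at most $\delta$, which proves Theorem 3.3. ∎

**Thompson sampling.** We have $\mathbb P(\|g_t\|^2>\lambda)\le2^{d/2}e^{-\lambda/4}\le\delta/(100T)$. By coupling, it suffices to analyse draws conditioned on $\|g_t\|^2\le\lambda$.

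On $\mathcal E$, (7) shows that $\langle x^\circ,\theta_t\rangle\ge a_t^\circ$ whenever the component of $g_t$ along $\hat H_t^{-1/2}x^\circ$ is at least $1$. This has conditional probability at least $1/10$, and the claim is trivial if $x^\circ=0$. Also $\|\theta_t-\theta_\star\|_{\hat H_t}\le6\sqrt{S\nu}(1+\sqrt\lambda)$. Both lemmas apply with $\Gamma=CS^{3/2}\lambda$.

**The optimistic rule.** By Proposition 3.2, the bonus lies between $46\sqrt\nu\,\sigma_t(x)$ and $35\gamma\sigma_t(x)$. By Theorem 3.1 it dominates the estimation error. Therefore $D_t\le70\gamma\sigma_t(x_t)\le CS^2\sqrt{\lambda h_t}$, and Lemma B.2 applies with $\Gamma=CS^2\sqrt\lambda$. This proves Proposition 3.4. ∎

### B.4 Proof of Theorem 3.5

Constants here may depend on $K$. The instance begins with *forced* rounds, whose action sets are singletons. Every later action set is $\{0,x\}$, for a fixed $x$ with $\langle x,\theta_\star\rangle\ge c$.

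We show that, after $O(d(\lambda+\beta))$ forced rounds, a given member $\theta$ has $\langle x,\theta\rangle<0$ except with probability $Ce^{-cd}$. By a union bound, all members then play $0$. That action changes no member, so they play it for ever and incur constant regret in each round.

During the forced rounds, the rewards and weights are independent of the injected signs. Write $\pi=\sqrt{\beta\nu}\,\epsilon_0$ for the member's initial perturbation. By Hoeffding's lemma, applied separately to rewards and signs, the average of $\tilde y_s-\mu(a_s)$ over any $N$ fixed forced rounds is sub-Gaussian with variance proxy $O((1+\beta)/N)$.

**Small noise: $\beta\le\lambda/(16K)$.** Take $\theta_\star=e_1+e_2/2$ and force $e_2$ for $N=d\lceil\lambda\rceil$ rounds. The first coordinate has no data, so $|\theta_1|=|\pi_1|/\lambda\le1/4$. The second satisfies

$$
\mu(\theta_2)-\mu(1/2)=\zeta+(\pi_2-\lambda\theta_2)/N,
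$$

where the average noise $\zeta$ has variance proxy $O(1/d)$. If $\theta_2\le1/4$, then $\zeta\le\mu(1/4)-\mu(1/2)+1/(2d)$. For large $d$, this has probability at most $Ce^{-cd}$. Hence $x=(e_1-e_2)/2$ works.

**Large noise: $\beta>\lambda/(16K)$.** Let $k=d-2$ and $n=\lceil\beta\rceil$, and index the coordinates by $0,\dots,k+1$. Then

$$
\lambda/n\le16K,\qquad|\pi_i|/n\le4K,\qquad\beta/n\ge1/(16K).
$$

Take $\theta_\star=-2e_0+e_{k+1}$. For each $i\in[k]$, force each of the actions $(e_0\pm e_i)/2$ for $n$ rounds. Then force $e_{k+1}$ for $nk$ rounds.

Write $a=\theta_0/2$ and $b_i=\theta_i/2$. Let $\mu(-1)+\zeta_i^\pm$ be the average perturbed target of $(e_0\pm e_i)/2$, and define

$$
\psi(a,b)=\mu(a+b)+\mu(a-b)=1+\frac{\sinh a}{\cosh a+\cosh b}.
$$

The stationarity conditions (2) for coordinates $i$ and $0$ are

$$
\mu(a+b_i)-\mu(a-b_i)+\frac{4\lambda b_i}n=\zeta_i^+-\zeta_i^-+\frac{2\pi_i}n,\tag{13}
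$$

$$
\frac1k\sum_i\psi(a,b_i)-\psi(-1,0)=\frac1k\sum_i(\zeta_i^++\zeta_i^-)+\frac{2\pi_0-4\lambda a}{nk}.\tag{14}
$$

*Many coordinates are large.* Condition on the rewards. The right sides of (13) are then independent. Each is a constant plus a Rademacher sum of variance at least $2\beta/(Kn)\ge1/(8K^2)$. The fourth moment of a Rademacher sum is at most three times its squared variance. By Paley–Zygmund and symmetry, each right side has magnitude at least $1/(4K)$ with probability at least $1/24$.

The left side of (13) has magnitude at most $65K|b_i|$. So, except with probability $e^{-ck}$, at least $k/50$ indices satisfy $|b_i|\ge\bar b:=1/(260K^2)$.

*The shared coordinate is biased.* The function $\psi(-1,b)$ is strictly increasing in $|b|$. Put

$$\varepsilon=\big(\psi(-1,\bar b)-\psi(-1,0)\big)/100\in(0,1).$$

The function $\psi$ is also increasing and $\frac12$-Lipschitz in $a$. Suppose $a\ge-1-\varepsilon$. Then the left side of (14) is at least $2\varepsilon-\varepsilon/2$. The right side is at most $O(1/k)$ plus a centred variable with variance proxy $O(1/k)$. For large $d$, it follows that $a<-1-\varepsilon$ except with probability $Ce^{-cd}$.

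*The final action.* The last coordinate satisfies

$$
\mu(\theta_{k+1})-\mu(1)=\zeta+(\pi_{k+1}-\lambda\theta_{k+1})/(nk),
$$

where $\zeta$ has variance proxy $O(1/k)$. Thus $\theta_{k+1}\le1+\varepsilon/4$ except with probability $Ce^{-cd}$. Take

$$
x=\tfrac14e_0+\tfrac12(1+\varepsilon/2)e_{k+1}.
$$

Then $\|x\|\le1$ and $\langle x,\theta_\star\rangle=\varepsilon/4$, whereas

$$
2\langle x,\theta\rangle<-1-\varepsilon+(1+\varepsilon/2)(1+\varepsilon/4)<0 .
$$

This completes the proof. ∎
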